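# On the Complexity of Stable Throughput in Asymmetric Cognitive Radio Networks With Cooperating Secondary Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni and Banerjee derived the stable throughput of a primary user whose failed packets are relayed by $L$ imperfectly sensing secondary users. They assumed that these users are statistically identical and that the set of relays is frozen once it forms. We ask whether the throughput can still be computed efficiently when the Rayleigh links have arbitrary mean gains. Under individual sensing, the frozen relay set makes this intractable. For each of their three cooperation methods, it is NP-hard to distinguish a throughput of at least $1/2-\delta$ from one of at most $e^{-cL}$. This holds with polynomially bounded gains, a common fixed detection probability and access probability $a/L$. For such networks the order of the exponent is optimal. If all relays transmit and users that overhear a retransmission join them, a randomized algorithm finds the throughput within a factor $1\pm\varepsilon$ in $O(L^4/\varepsilon^2)$ expected arithmetic operations, whatever the gains. Under cooperative sensing, all four methods admit randomized polynomial-time approximation schemes for polynomially bounded parameters.

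## I. Introduction

Secondary users (SUs) in a cognitive radio network transmit in the slots that a primary user (PU) leaves idle. An SU that misses the PU may interfere with it. An SU that detects the PU may decode its packet and help to deliver it. The net effect is measured by the stable throughput, the supremum of the arrival rates that keep the PU queue stable. This quantity was studied for one SU in [2] and for many SUs in [3].

Kulkarni and Banerjee [1] combined multiuser relaying with sensing errors. They obtained the stable throughput of all relay cooperation (ARC), recurrent best relay cooperation (R-BRC) and non-recurrent best relay cooperation (NR-BRC), under individual sensing (IS) and cooperative sensing (CS). Two simplifications lead to their closed forms. The SUs are statistically identical, and no SU joins the relays after assistance has begun. We call methods with the second property *frozen*.

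It is noted in [1] that the framework carries over to asymmetric networks. The signal flow graph then has $2^L-1$ assist states, but this alone does not rule out efficient evaluation. Without cooperation, for instance, the sum over all sets of interferers collapses to a product. We therefore ask whether the throughput of a given asymmetric network can be found, even roughly, in polynomial time. It turns out that freezing, which was adopted to make ARC tractable, is what makes it hard.

### A. Main results

We write O-ARC for ARC with overhearing, in which the relay set may grow in every slot. Table I gives the answer for independent Rayleigh links with arbitrary mean gains. FPRAS stands for fully polynomial randomized approximation scheme, with parameters encoded in unary (Section II-D).

**Table I. Complexity of approximating the PU throughput**

| | Individual sensing | Cooperative sensing |
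|---|---|---|
| ARC, R-BRC, NR-BRC | NP-hard within $e^{\Omega(L)}$ | FPRAS |
| O-ARC | FPRAS | FPRAS |

- The hardness holds when the SUs differ only in their link gains, with any fixed rational detection probability in $(0,1)$ and access probability $a/L$ (Claim 4). For these networks, an explicit formula attains a factor $e^{O(L)}$ (Claim 5).
- For O-ARC we give an unbiased estimator of the mean service time with relative variance at most one. A run takes at most $L+1$ trials on average, however many slots the packet would need (Claim 6).
- The throughput of O-ARC is within a factor $L+1$ of a bottleneck value that can be found greedily. Its mean delay is within a factor two of the delay expression in [1] (Claim 3).
- Under CS, the frozen methods become tractable as well (Claim 7).

### B. Related work

The closest works are [1] and [3]. In [3], throughputs of asymmetric networks without relaying are written as sums over subsets of SUs, and relaying is analyzed under perfect sensing. Overhearing relays are not new. They appear in [4], and their diversity gain is studied in [5]. Recurrences over subsets for spreading along independent links are given in [6]. Here links do not act independently, because relay signals add up and receivers share their interferers. We know of no earlier hardness result or polynomial approximation scheme for the cooperative throughput in this model.

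Several ideas are borrowed. A rare bad state that persists over retransmissions is known to be able to dominate the mean delay [7], [8]. Our reduction hides a combinatorial problem in a rare event, as in the hardness of probabilistic inference [9]. Our estimator combines the union sampling of Karp, Luby and Madras [10] with the skipping of self-loops in kinetic Monte Carlo [11]. Its variance bound uses monotonicity in the manner of Aldous [12]. The greedy procedure is a variant of the widest path algorithm, and related greedy decoding orders appear in [13].

### C. Organization

Section II states the model, and Section III describes the methods and their signal flow graphs. Sections IV and V treat IS and CS. Section VI discusses consequences and limitations, and Section VII concludes. Two derivations are deferred to the appendices.

## II. System model

The PU source has index $0$ and destination $D$. The SU sources form the set $\mathcal L=\{1,\dots,L\}$ and are always backlogged. Time is slotted, and feedback is immediate and error free. Apart from symmetry, the assumptions are those of [1].

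### A. Stable throughput

PU packets arrive as a Bernoulli process of rate $\lambda_P$ and are served one at a time. Let $T$ be the number of slots used to deliver a packet. Service times are independent and identically distributed. Hence the queue is stable for $\lambda_P<\mu_P$ and unstable for $\lambda_P>\mu_P$, where $\mu_P=1/\mathbb E[T]$.

### B. Physical layer model

Let $X_{ij}$ be the power received at node $j$ from node $i$, divided by the noise power. It is exponential with mean $g_{ij}>0$, independently over links and slots. Suppose that the nodes in $H$ send the PU packet with a distributed space-time code, while those in $I$ interfere. A listening node $j$ decodes if

$$\sum_{i\in H}X_{ij}>\beta\Big(1+\sum_{i\in I}X_{ij}\Big).\tag{1}$$

Receivers do not combine different slots, and $D$ always listens. For $H=\{0\}$, the probability of (1) is

$$e^{-\beta/g_{0j}}\prod_{i\in I}b_{ij},\qquad b_{ij}=\frac1{1+\beta g_{ij}/g_{0j}}.\tag{2}$$

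### C. Spectrum sensing and access

An SU that stores the current PU packet is a *holder*. Holders never interfere.

Under IS, each non-holder $i$ independently takes a role in every busy slot. It detects the PU and listens with probability $p_{d,i}$. It interferes with probability $p_i=(1-p_{d,i})q_i$, where $q_i$ is its access probability. Otherwise it is idle.

Under CS, while there is no holder, all SUs listen with probability $p_d^*$. Otherwise none listens, and each SU $i$ independently interferes with probability $q_i$. While there is a holder, all other SUs listen and none interferes.

The probabilities $p_{d,i}$, $p_d^*$ and $q_i$ lie in $(0,1)$.

### D. Model of computation

A network has *size bound* $R$ if $\beta$, the gains and the given probabilities are ratios of positive integers at most $R$. An FPRAS takes a network and $\varepsilon\in(0,1)$. With probability at least $3/4$ it returns $\mu_P$ within a factor $1\pm\varepsilon$, in expected time polynomial in $L$, $R$ and $1/\varepsilon$. Our hard networks have $R=O(L^3)$, so the positive and negative results use the same input model.

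Explicit operation counts refer to real arithmetic, comparisons, exponentials and biased coin flips. Finite precision is addressed in Appendix A.

## III. Cooperation methods and signal flow graph representation

### A. Methods of cooperation

The PU transmits until its packet is delivered. In the frozen methods, the holders are fixed in the first slot in which $D$ fails and some SU decodes. They are the SUs that decode in that slot.

1. **ARC.** All holders transmit with the PU.
2. **R-BRC.** In each slot, only the holder with the largest $X_{iD}$ transmits with the PU.
3. **NR-BRC.** The first assisted slot is as in R-BRC. After it, the selected SU is the only holder.

The fourth method is the process that [1] describes and then replaces by its frozen version.

4. **O-ARC.** All holders transmit with the PU, and every SU that decodes in any slot becomes a holder.

### B. Signal flow graph representation

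The states of the graph are the holder sets $S\subseteq\mathcal L$. Consider a slot in which the PU and all of $S$ transmit. Let $P_S(A)$ be the probability that $A$ is exactly the set of nodes in $(\mathcal L\setminus S)\cup\{D\}$ that decode. Define

$$w_j(S)=\sum_{A\ni j}P_S(A),\qquad W(S)=\sum_j w_j(S),\qquad \pi(S)=1-P_S(\emptyset),$$

where $j$ ranges over $(\mathcal L\setminus S)\cup\{D\}$. Then

$$\max_j w_j(S)\le\pi(S)\le W(S)\le (L+1)\max_j w_j(S).\tag{3}$$

Appendix A computes each $w_j(S)$ in $O(L^2)$ operations.

*1) Frozen methods.* Let $s_a(S)$ be the success probability of an assisted slot with holder set $S$. For a single holder it equals $w_D(\{i\})$ under all three methods. For NR-BRC, let $f_i(S)$ be the probability that $i$ is selected and the slot fails.

**Claim 1.** *The throughput of a frozen method is*

$$\mu_P=\frac{\pi(\emptyset)}{1+\Sigma},\qquad \Sigma=\sum_{\emptyset\ne S\subseteq\mathcal L}P_\emptyset(S)\,t(S),\tag{4}$$

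*where $t(S)=1/s_a(S)$ for ARC and R-BRC, and $t(S)=1+\sum_{i\in S}f_i(S)/s_a(\{i\})$ for NR-BRC.*

*Proof.* The number of attempts with a fixed holder set is geometric, so $t(S)$ is the mean remaining time from $S$. Conditioning on the first slot gives $\mathbb E[T]=1+(1-\pi(\emptyset))\mathbb E[T]+\Sigma$. ∎

For symmetric networks, (4) reduces to Claims 1 and 2 of [1].

*2) O-ARC.* The mean remaining times $t_o(S)$ solve the triangular system

$$\pi(S)\,t_o(S)=1+\sum_{A\neq\emptyset,\ D\notin A}P_S(A)\,t_o(S\cup A),\tag{5}$$

and $\mathbb E[T]=t_o(\emptyset)$. The next two claims hold under both IS and CS.

**Claim 2.** *If $S'\subseteq S$ and $j\notin S$, then $w_j(S')\le w_j(S)$ and $t_o(S)\le t_o(S')$. Moreover, the service time of O-ARC is stochastically no larger than that of any method obtained from it by silencing, dropping or refusing holders.*

*Proof.* Drive two systems with the same fading, sensing outcomes and access decisions. Let the first use O-ARC with holders $S$. Let the second use O-ARC or one of the other methods, with holders $S'\subseteq S$.

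In the first system, every node outside $S$ receives at least as much signal and no more interference. It also listens whenever it listens in the second. Thus it decodes in the first system whenever it does so in the second. The inclusion of holder sets is therefore preserved, and the first system finishes no later. ∎

**Claim 3.** *Let $w^*=\min_{S\subseteq\mathcal L}\max_jw_j(S)$, which can be computed in $O(L^4)$ operations. For O-ARC,*

$$\frac{w^*}{L+1}\le\mu_P\le(L+1)w^*.$$

*If $\lambda_P<\mu_P$, the mean packet delay $D_P$ of O-ARC satisfies*

$$\frac12\cdot\frac{1-\lambda_P}{\mu_P-\lambda_P}\le D_P\le\frac{1-\lambda_P}{\mu_P-\lambda_P}.$$

*Proof.* A packet visits at most $L+1$ states. By (3), it leaves each with probability at least $w^*$ per slot, so $\mathbb E[T]\le(L+1)/w^*$.

Now let $S$ attain the minimum. While all holders lie in $S$, some node outside $S$ decodes with probability at most $W(S)\le(L+1)w^*$ per slot, by Claim 2. Delivery requires such an event, which gives the upper bound on $\mu_P$.

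To compute $w^*$, start from $S_0=\emptyset$. Let $j_k$ maximize $w_j(S_k)$. Stop if $j_k=D$, and otherwise put $S_{k+1}=S_k\cup\{j_k\}$. Clearly $w^*\le\min_kw_{j_k}(S_k)$. Conversely, given any $S$, take the first $k$ with $j_k\notin S$. Then $S_k\subseteq S$, so $w_{j_k}(S)\ge w_{j_k}(S_k)$. Hence $w^*=\min_kw_{j_k}(S_k)$, and $O(L^2)$ evaluations of $w_j$ suffice.

For the delay, write $\bar T=\mathbb E[T]$. The discrete-time Pollaczek–Khinchine formula [14] is

$$D_P=\bar T+\frac{\lambda_P\,\mathbb E[T(T-1)]}{2(1-\lambda_P\bar T)}.$$

Claim 2 gives

$$\mathbb E[(T-k)^+]\le\Pr[T>k]\,\bar T.\tag{6}$$

Summing over $k\ge1$ yields $\mathbb E[T(T-1)]\le2\bar T(\bar T-1)$. Jensen's inequality yields $\mathbb E[T(T-1)]\ge\bar T(\bar T-1)$. Substituting the first bound gives exactly $(1-\lambda_P)/(\mu_P-\lambda_P)$, and substituting the second gives at least half of it. ∎

## IV. Throughput analysis – Individual sensing (IS)

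### A. ARC, R-BRC and NR-BRC

A frozen method is trapped when interference blocks every useful relay while a useless one decodes. Which interferers can cause this is a covering problem.

We use the following known result [15]. Let $\tau$ be the minimum size of a vertex cover of a graph. There is a rational $\gamma>0$ such that, given an $n$-vertex graph of maximum degree at most three and an integer $k$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge k+\gamma n$.

**Claim 4.** *Fix rational numbers $\beta>0$, $a>0$ and $p_d\in(0,1)$. There is $c>0$ such that, for every fixed $\delta\in(0,1/2)$ and each of ARC, R-BRC and NR-BRC under IS, it is NP-hard to distinguish*

$$\mu_P\ge\tfrac12-\delta\qquad\text{from}\qquad\mu_P\le e^{-cL}.$$

*This holds for networks with $p_{d,i}=p_d$ and $q_i=a/L$ for all $i$, and with size bound $R=O(L^3)$.*

Thus no polynomial algorithm approximates $\mu_P$ within a factor $e^{cL/3}$ unless P = NP, and no randomized one does unless RP = NP. The scaling $a/L$ is that of the optimal access probability found in [1] for $p_d=1$.

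*Proof.* Let the graph be $(V,\mathcal E)$. We may assume that it has no isolated vertex, that $0\le k<n$, and that $n$ is large. Then $n/2\le|\mathcal E|\le3n/2$. All limits below are as $n\to\infty$, uniformly over the instances.

*Construction.* Put $\rho=p_de^{-\beta-2}$, and choose an integer $K$ between $2\rho^{-1}\ln n$ and $3\rho^{-1}\ln n$. Create one *vertex SU* for each vertex and $K$ *edge SUs* for each edge. Thus $L=n+K|\mathcal E|=\Theta(n\ln n)$.

Each non-holder interferes with probability $p=(1-p_d)a/L$. With $\kappa=e^{-a}$, for large $n$ we have

$$(1-\rho)^K\le n^{-2}\le p,\qquad(1-p)^L\ge\kappa,\qquad n\ln(1/p)=\Theta(L).\tag{7}$$

Choose an integer $\Lambda$ within $1$ of $(k+\gamma n/2)\ln(1/p)$, so that $\Lambda=\Theta(L)$. Assign the following gains.

| Link | Mean gain |
|---|---|
| PU to $D$ | $\beta/\Lambda$ |
| PU to any SU | $1$ |
| Edge SU to $D$ | $1$ |
| Vertex SU to $D$ | $L^{-3}$ |
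| Between an edge SU and either endpoint of its edge | $L^2$ |
| Between any other two SUs | $L^{-3}$ |

The construction takes polynomial time and has $R=O(L^3)$.

*Typical packets.* With probability at least $1-np\to1$, no vertex SU interferes in slot 1. Even if all weak interferers were active, (2) shows that each edge SU would then listen and decode with probability at least

$$p_de^{-\beta}(1+\beta L^{-3})^{-L}\ge p_de^{-\beta-1}.\tag{8}$$

These worst-case events are independent over the edge SUs. Hence the number of edge SUs that decode tends to infinity in probability, and so does the largest of their gains $X_{jD}$ in slot 2. The interference at $D$ has mean at most $pL\le a$. For all three methods and every graph, it follows that

$$\Pr[T>2]\to0.\tag{9}$$

*The case $\tau\le k$.* Let $C$ be a cover with $|C|\le k$, and take a vertex $v\notin C$. With probability at least $\kappa p_dp^k$, the interferers in slot 1 are exactly $C$ and $v$ listens. Given this event, (2) shows that:

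- $v$ decodes with probability at least $e^{-\beta-1}$;
- each edge SU decodes with probability at most $1/(\beta L^2)$;
- $D$ decodes with probability at most $e^{-\Lambda}$.

By a union bound, the holder set freezes at a nonempty subset of $V$ with probability at least $\kappa\rho p^k$.

Any later success then requires $X_{0D}+Y>\beta$, where $Y=\sum_{u\in V}X_{uD}$. In each slot this has probability at most

$$\mathbb E\big[e^{-(\beta-Y)\Lambda/\beta}\big]=e^{-\Lambda}\Big(1-\frac{\Lambda}{\beta L^3}\Big)^{-n}\le2e^{-\Lambda}.$$

Therefore, by (7),

$$\mathbb E[T]\ge\frac{\kappa\rho}{2}\,p^ke^\Lambda\ge\frac{\kappa\rho}{2e}\,p^{-\gamma n/2}\ge e^{cL}$$

for a constant $c>0$ depending only on $\beta$, $a$ and $p_d$.

*The case $\tau\ge k+\gamma n$.* Call an edge SU $j$ *ready* if the following three conditions hold:

- it listens in slot 1;
- in slot 1, $X_{0j}>\beta(1+\sum_iX_{ij})$, where $i$ ranges over all SUs except $j$ and the two endpoints of its edge;
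- in slot 2, $X_{jD}>1$.

By (8), each edge SU is ready with probability at least $\rho$. These events are independent of one another and of the roles of the vertex SUs.

Let $U\subseteq V$ be the set of vertex SUs that interfere in slot 1. Let $u(U)$ be the number of *uncovered* edges, those with no endpoint in $U$. A ready SU on an uncovered edge decodes in slot 1. Adding one endpoint of each uncovered edge to $U$ gives a cover, so $|U|+u(U)\ge\tau$.

Let $\mathcal B$ be the event that no uncovered edge has a ready SU, or that some vertex SU has $X_{vD}>1$ in slot 2. By (7),

$$\Pr[\mathcal B]\le\sum_{U\subseteq V}p^{|U|}(1-\rho)^{Ku(U)}+ne^{-L^3}\le2^np^\tau+ne^{-L^3}.\tag{10}$$

Suppose that $\mathcal B$ does not occur and $T>2$. Then a ready edge SU became a holder in slot 1. The best holder in slot 2 had gain above $1$ to $D$, so it is an edge SU, say $j$. Under each of the three methods, the useful power at $D$ is at least $X_{jD}$ in every later slot. No SU interferes with probability at least $\kappa$, so each such slot succeeds with probability at least $\kappa e^{-\beta}$.

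If $\mathcal B$ occurs, each later slot still succeeds with probability at least $\kappa e^{-\Lambda}$ through the direct link. Since $\mathcal B$ depends only on the first two slots,

$$\mathbb E[T]\le2+\frac{e^\beta}{\kappa}\Pr[T>2]+\frac{e^\Lambda}{\kappa}\Pr[\mathcal B].\tag{11}$$

The second term tends to zero by (9). For the third, (10) and $\tau\ge k+\gamma n$ give

$$e^\Lambda\Pr[\mathcal B]\le e\,(2p^{\gamma/2})^n+ne^{\Lambda-L^3}\to0.$$

Hence $\mathbb E[T]\le2+o(1)$, and $\mu_P\ge1/2-\delta$ for large $n$. ∎

The linear exponent cannot be improved for these networks, because the states with a single holder already determine $\mu_P$ to that accuracy. Let $r_j$ be the probability that SU $j$ decodes and $D$ fails in an unassisted slot. By (2),

$$r_j=p_{d,j}e^{-\beta/g_{0j}}\Big[\prod_{i\ne j}(1-p_i+p_ib_{ij})-e^{-\beta/g_{0D}}\prod_{i\ne j}(1-p_i+p_ib_{ij}b_{iD})\Big],$$

with products over $i\in\mathcal L\setminus\{j\}$.

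**Claim 5.** *Put*

$$\hat\Sigma=\sum_{j\in\mathcal L}\frac{r_j}{s_a(\{j\})},\qquad\hat\mu=\frac{W(\emptyset)}{1+\hat\Sigma},\qquad\alpha=\prod_{i\in\mathcal L}(1-p_{d,i})(1-q_i).$$

*Each frozen method under IS satisfies $\hat\mu/(L+1)\le\mu_P\le\hat\mu/\alpha$. If the $p_{d,i}$ and $q_i$ are bounded away from one, this is a polynomial-time approximation within $e^{O(L)}$.*

*Proof.* Extra holders cannot reduce the signal or increase the interference. Hence $s_a(S)\ge s_a(\{j\})$ for $j\in S$. Let $M=\max_{j\in S}1/s_a(\{j\})$. Then $t(S)\le M$ for ARC and R-BRC, and $t(S)\le1+(1-1/M)M=M$ for NR-BRC. Bounding the maximum by the sum gives $\Sigma\le\hat\Sigma$.

The event defining $r_j$ is determined by the fading, the set of interferers and the role of $j$. Given these, all other non-interfering SUs are idle with probability at least $\alpha$. Thus $P_\emptyset(\{j\})\ge\alpha r_j$, and $\Sigma\ge\alpha\hat\Sigma$. The claim follows from (3) and (4). ∎

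### B. O-ARC

Direct simulation of O-ARC is inefficient, because a state can last for exponentially many slots. Algorithm 1 samples only slots in which some node decodes. It never needs the value of $\pi(S)$.

**Algorithm 1. One run of the estimator for $\mathbb E[T]$**

Start with $S=\emptyset$ and $Z=0$. Repeat the following *trial*.

1. Compute all $w_j(S)$, and add $1/W(S)$ to $Z$.
2. Choose a node $j$ with probability $w_j(S)/W(S)$.
3. Draw $A$ from $P_S$ conditioned on $j\in A$ (Appendix A).
4. Accept $A$ with probability $1/|A|$. If it is rejected, leave $S$ unchanged.
5. If $A$ is accepted and contains $D$, return $Z$. If it is accepted and does not contain $D$, replace $S$ by $S\cup A$.

**Claim 6.** *For O-ARC under IS, Algorithm 1 satisfies*

$$\mathbb E[Z]=\mathbb E[T],\qquad\operatorname{Var}(Z)\le(\mathbb E[T])^2,$$

*and makes at most $L+1$ trials on average. Consequently $\mu_P$ has an FPRAS that uses $O(L^4/\varepsilon^2)$ expected operations, independently of all other parameters.*

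*Proof.* In state $S$, a trial accepts a given nonempty set $A$ with probability

$$\sum_{j\in A}\frac{w_j(S)}{W(S)}\cdot\frac{P_S(A)}{w_j(S)}\cdot\frac1{|A|}=\frac{P_S(A)}{W(S)}.\tag{12}$$

The expected number of nodes accepted in one trial is therefore $\sum_A|A|P_S(A)/W(S)=1$. At most $L+1$ nodes are accepted in a run, so the expected number of trials is at most $L+1$.

Let $z(S)$ be the expected amount added to $Z$ from state $S$ onward. By (12),

$$z(S)=\frac1{W(S)}+\Big(1-\frac{\pi(S)}{W(S)}\Big)z(S)+\sum_{A\ne\emptyset,\ D\notin A}\frac{P_S(A)}{W(S)}\,z(S\cup A).$$

This rearranges to (5). Hence $z=t_o$, and $Z$ is unbiased.

Let $\Delta_l$ be the amount added in trial $l$, with $\Delta_l=0$ after the run ends. It is determined by the history before that trial. Given this history, the mean of $\sum_{l'\ge l}\Delta_{l'}$ is at most $\max_St_o(S)$, which equals $\mathbb E[T]$ by Claim 2. Thus

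$$\mathbb E[Z^2]\le2\sum_l\mathbb E\Big[\Delta_l\sum_{l'\ge l}\Delta_{l'}\Big]\le2(\mathbb E[T])^2.$$

Average $\lceil20/\varepsilon^2\rceil$ independent runs. By Chebyshev's inequality, the average is within a factor $1\pm\varepsilon/2$ of $\mathbb E[T]$ with probability at least $4/5$. Its reciprocal is then within a factor $1\pm\varepsilon$ of $\mu_P$. By Appendix A, a trial costs $O(L^3)$ operations. ∎

The variance bound rests on the fact that no state is worse than the initial one. In a frozen method, acquiring a poor holder shuts out all better ones, and Claim 4 exploits this.

## V. Throughput analysis – Cooperative sensing (CS)

Under CS, rare holder sets can still dominate (4). However, the SUs decode independently once the PU is detected, which allows those sets to be sampled.

**Claim 7.** *Under CS, the throughput of each of ARC, R-BRC, NR-BRC and O-ARC has an FPRAS. For O-ARC, the bounds of Claim 6 hold unchanged.*

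*Proof.* The proof of Claim 6 uses only (5), Claim 2 and Appendix A, all of which cover CS. It remains to treat the frozen methods.

Write $g_i=g_{iD}$, and number the SUs so that $g_1\le\dots\le g_L$. Let $\nu$ be the law of the set that contains each SU $i$ independently with probability $\omega_i=e^{-\beta/g_{0i}}$. With $\zeta=p_d^*(1-e^{-\beta/g_0})$, we have

$$P_\emptyset(S)=\zeta\,\nu(S)\quad(\emptyset\ne S\subseteq\mathcal L),\qquad\pi(\emptyset)=w_D(\emptyset)+\zeta\,(1-\nu(\emptyset)).$$

By (4), it suffices to approximate $F=\sum_{S\ne\emptyset}\nu(S)t(S)$ with small relative error.

Call $\psi(S)=b\prod_{i\in S}x_i\prod_{i\notin S}y_i$, with nonnegative coefficients, a *product function*. Its mean under $\nu$ is $b\prod_i(\omega_ix_i+(1-\omega_i)y_i)$. Under the law proportional to $\nu\psi$, the SUs are again included independently.

Let $\Psi$ be a sum of polynomially many product functions. We can then compute its mean $\bar\Psi$ and sample from $\nu\Psi/\bar\Psi$, by first choosing a term in proportion to its mean. We may also arrange that $\Psi(\emptyset)=0$. To do so, multiply by $\sum_j\mathbf 1\{\max S=j\}$, which is a sum of $L$ product functions.

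Suppose that, over nonempty sets, the largest value of $t/\Psi$ is at most $\Gamma$ times the smallest. For the sampled set, $\bar\Psi\,t(S)/\Psi(S)$ has mean $F$ and second moment at most $\Gamma F^2$. So $O(\Gamma/\varepsilon^2)$ samples suffice.

*1) ARC.* Put $m=\lfloor\beta/g_0\rfloor$ and, for nonempty $S$,

$$\Psi(S)=\sum_{k=0}^me^k\prod_{i\in S\cup\{0\}}\Big(1-\frac{kg_i}{\beta}\Big)^+.\tag{13}$$

Appendix B shows that $1/(m+1)\le t(S)/\Psi(S)\le4(m+1)$. We may thus take $\Gamma=4(m+1)^2$, where $m\le R^2$. The value $t(S)=1/w_D(S)$ is computed by Appendix A.

*2) R-BRC.* A slot succeeds exactly when $X_{0D}+X_{iD}>\beta$ for some $i\in S$. Hence

$$s_a(\{\max S\})\le s_a(S)\le L\,s_a(\{\max S\}).$$

Take $\Psi(S)=1/s_a(\{\max S\})$ and $\Gamma=L$. To evaluate $t(S)$, use

$$s_a(S)=e^{-\beta/g_0}+\int_0^\beta\frac{e^{-x/g_0}}{g_0}\,\phi(x)\,dx,\qquad\phi(x)=1-\prod_{i\in S}\big(1-e^{-(\beta-x)/g_i}\big).$$

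The derivative $\phi'(x)$ is the sum over $i\in S$ of $1/g_i$ times the probability that $i$ is the only holder with gain above $\beta-x$. Therefore $0\le(\ln\phi)'\le1/g_1$.

Divide $[0,\beta]$ into cells of width at most $\varepsilon g_1$. On each cell, replace $\phi$ by an endpoint value and integrate the other factor exactly. This uses polynomially many cells and has relative error $O(\varepsilon)$.

*3) NR-BRC.* No sampling is needed. Conditioning on the selected SU and its gain $x$ gives

$$F=1-\nu(\emptyset)+\sum_{i\in\mathcal L}\frac{\omega_i}{s_a(\{i\})}\int_0^\beta\frac{e^{-x/g_i}}{g_i}\big(1-e^{-(\beta-x)/g_0}\big)\prod_{j\in\mathcal L\setminus\{i\}}\big(1-\omega_je^{-x/g_j}\big)\,dx.$$

The logarithmic derivative of the last product is nonnegative and at most

$$\sum_j\frac{\omega_j}{g_j(1-\omega_j)}\le\sum_j\frac{g_{0j}}{\beta g_j}\le LR^3.$$

The same cell rule, with width at most $\varepsilon/(LR^3)$, has relative error $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

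## VI. Discussion

### A. Effect of freezing

The frozen throughput is used in [1] as a lower bound on the throughput with overhearing. Claim 2 confirms this bound for every network, but it can be very loose. In the networks of Claim 4, statement (9) also holds for O-ARC, by Claim 2. Then (6) gives

$$\mathbb E[T]\le\frac{2}{1-\Pr[T>2]}=2+o(1).$$

When $\tau\le k$, O-ARC therefore has throughput at least $1/2-o(1)$, while all three frozen methods have throughput at most $e^{-cL}$.

### B. Reliability of simulation

The graphs in the reduction satisfy $\tau\ge|\mathcal E|/3\ge n/6$. So (10) gives $\Pr[\mathcal B]=e^{-\Omega(L)}$ in both cases. The argument for (11), together with $\Pr[T=1]\le e^{-\Lambda}$, gives $\mathbb E\big[|T-2|\,\mathbf 1_{\mathcal B^c}\big]\to0$.

Hence the throughput measured over $e^{o(L)}$ packets tends to $1/2$ in probability, even when the true stable throughput is at most $e^{-cL}$. Such a simulation cannot certify that a frozen method is stable.

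### C. Secondary throughput

The SU throughput bound in [1] depends on the cooperation method only through the idle fraction $1-\lambda_P/\mu_P$. For a stable queue, Claims 6 and 7 give this fraction with additive error $O(\varepsilon)$. For frozen methods under IS, it is NP-hard even to decide whether it is positive, at any fixed $\lambda_P\in(0,1/2)$.

### D. Limitations

Claim 4 is a worst-case statement, and its gains do not come from a path loss law. We do not settle the complexity for geometric networks, for a common access probability that stays constant as $L$ grows, or for best relay selection combined with overhearing. All results are analytical, and no numerical experiments are reported.

## VII. Conclusion

We determined when the stable throughput in the model of [1] can be approximated for arbitrary mean link gains. For the four methods considered, hardness arises from combining a frozen relay set with individual sensing, and it then extends to factors exponential in $L$. Cooperative sensing removes it. For ARC, so does letting SUs join by overhearing, which also never lowers the throughput.

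## Appendix A. Derivation of success probability $w_j(S)$

*Evaluation under IS.* Fix $S$ and a receiver $j\notin S$. Let $\lambda_0\le\dots\le\lambda_{|S|}$ be the rates $1/g_{ij}$ for $i\in S\cup\{0\}$. Let $Q$ be the upper bidiagonal matrix with $Q_{ll}=-\lambda_l$ and $Q_{l,l+1}=\lambda_l$.

The useful power at $j$ is distributed as the time needed to pass through exponential stages with these rates. It therefore exceeds $y$ with probability $\mathbf e_0^{\mathsf T}e^{yQ}\mathbf 1$. For an interferer $i$,

$$M_i:=\mathbb E\big[e^{\beta X_{ij}Q}\big]=(\mathbf I-\beta g_{ij}Q)^{-1}.$$

Set $p_{d,D}=1$. Averaging (1) over the independent roles and gains gives

$$w_j(S)=p_{d,j}\,\mathbf e_0^{\mathsf T}e^{\beta Q}\prod_{i\in\mathcal L\setminus(S\cup\{j\})}\big[(1-p_i)\mathbf I+p_iM_i\big]\,\mathbf 1.\tag{A.1}$$

Entry $l$ of $\mathbf e_0^{\mathsf T}e^{\beta Q}$ is $\lambda_0\cdots\lambda_{l-1}$ times the divided difference of $x\mapsto e^{\beta x}$ at $-\lambda_0,\dots,-\lambda_l$, with derivatives used at repeated points. The divided difference table costs $O(L^2)$ operations. Applying one factor of (A.1) requires one bidiagonal solve, which costs $O(L)$. The total is $O(L^2)$.

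*Conditional sampling under IS.* Replacing the $i$th factor of (A.1) by $p_iM_i$ gives the joint probability that $j$ decodes and $i$ interferes. Replacing it by $(1-p_i)\mathbf I$ gives the joint probability that $j$ decodes and $i$ does not interfere. We can thus draw the interferer set $I$ one SU at a time, conditioned on $j$ decoding and on the earlier choices. This takes $O(L)$ evaluations.

Given $I$, different receivers decode independently, because each depends only on its own role and incoming links. A non-interfering SU $i\ne j$ listens with probability $p_{d,i}/(1-p_i)$. The probability of (1) at any receiver follows from its own matrix expression, with factors $M_i$ for $i\in I$ only. One coin flip per remaining receiver completes $A$. The total cost is $O(L^3)$.

*Cooperative sensing.* For $S\ne\emptyset$, the receivers are independent and $w_j(S)=\mathbf e_0^{\mathsf T}e^{\beta Q}\mathbf 1$. For $S=\emptyset$, an SU $j$ has $w_j(\emptyset)=p_d^*e^{-\beta/g_{0j}}$, and

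$$w_D(\emptyset)=e^{-\beta/g_{0D}}\Big[p_d^*+(1-p_d^*)\prod_{i\in\mathcal L}(1-q_i+q_ib_{iD})\Big].$$

Given that a node $j$ decodes, the PU was detected with probability $p_d^*e^{-\beta/g_{0j}}/w_j(\emptyset)$. In that case the other receivers decode independently and without interference. Otherwise $A=\{D\}$.

*Finite precision.* Under size bound $R$, every nonzero decoding probability used above is at least $\exp(-\mathrm{poly}(L,R))$. To see this, fix all roles, keep only the PU signal and apply (2). Distinct rates differ by at least $R^{-2}$, and every nonzero factor $(1-kg_i/\beta)^+$ in (13) is at least $R^{-2}$.

Each coin bias and output increment therefore results from polynomially many operations on numbers of magnitude at most $\exp(\mathrm{poly})$, with divisors at least $\exp(-\mathrm{poly})$. Polynomially many bits make the error in each bias, and the relative error in each increment, exponentially small. Since polynomially many coins are flipped on average, the approximation guarantees also hold in the bit model.

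## Appendix B. Derivation of the bounds on $t(S)/\Psi(S)$

Let $X=\sum_{i\in S\cup\{0\}}X_{iD}$ and $G(x)=\Pr[X>x]$, and put $s=G(\beta)=1/t(S)$. Let $\psi_k$ be the $k$th term of (13). Then

$$\psi_k=\frac{e^k}{\mathbb E[e^{kX/\beta}]},$$

where the right side is zero if the expectation is infinite. Markov's inequality gives $\psi_k\le1/s$. Hence $\Psi(S)\le(m+1)\,t(S)$.

For the converse, recall that a sum of independent exponential variables has a log-concave survival function [16]. Let $h=-G'(\beta)/G(\beta)$ and $\eta=h\beta$. The tangent to $\ln G$ at $\beta$ gives

$$G(x)\le s\,e^{\eta}e^{-hx},\qquad x\ge0.\tag{B.1}$$

In particular, $1\le se^\eta$. The density of $X$ at $x$ equals $g_0^{-1}\Pr[X-X_{0D}\le x<X]$, which is at most $G(x)/g_0$. Thus $\eta\le\beta/g_0<m+1$.

If $\eta<1$, then $1/s\le e=e\psi_0$.

If $\eta\ge1$, put $k=\lfloor\eta\rfloor-1\in\{0,\dots,m\}$ and $d=\eta-k\in[1,2)$. By (B.1),

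$$\mathbb E[e^{kX/\beta}]=1+\frac k\beta\int_0^\infty e^{kx/\beta}G(x)\,dx\le se^\eta\Big(1+\frac kd\Big)=se^\eta\,\frac\eta d.$$

Since $e^d/d\le e^2/2<4$ on $[1,2)$, we get $1/\psi_k\le s\eta e^d/d\le4(m+1)s$.

In both cases $t(S)\le4(m+1)\Psi(S)$. ∎
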